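# When Random Slices of a Multivariate Density Are Normal

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection pursuit looks for nonnormality because most projections of a high-dimensional distribution are nearly normal. We prove the corresponding theorem for slices, that is, for conditional distributions on a random plane of fixed dimension through a random observation. For a density with a finite fourth moment and an integrable Laplacian, the mean total variation distance from a slice to an explicit spherical normal law is at most a constant times the square root of a scale-free roughness, proportional to $\int|\Delta f|$. The square root cannot be improved for two-dimensional slices. For sequences of densities with $E|X|^4=O(d^2)$, we show that slices are asymptotically normal, with a variance not depending on the direction, if jitter of order $d^{-1/2}$ per coordinate has a vanishing effect on the density. This condition is also necessary unless the slice variances collapse to zero. No independence, symmetry or convexity is assumed.

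**Key Words:** Multivariate Methods; Projection Pursuit; Conditional Distributions; Fisher Information.

## 1. Introduction

A statistician who wants a picture of a density in many dimensions has two ways to get one. The unwanted coordinates may be integrated out, which gives a **projection**, or they may be held fixed, which gives a **slice**. In either case the picture can be interpreted only by someone who knows what an uninteresting picture looks like.

For projections this is well understood. Sudakov(1978) and Diaconis and Freedman(1984) showed that most projections are nearly normal if the observations have nearly equal lengths and are nearly orthogonal. Dümbgen and Del Conte-Zerial(2013) proved that such conditions are also necessary, and Klartag(2007) obtained convergence in total variation for isotropic log-concave densities. Results of this kind justify the identification of interest with nonnormality in projection pursuit (Friedman and Tukey, 1974; Huber, 1985).

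Terrell(1985) proposed to replace the search over projections by an eigendecomposition of the histogram information matrix $\int\nabla f\,\nabla f^T$. He pointed out that this matrix measures conditional rather than marginal information, and recommended that slices be inspected along with projections. In discussing the uninteresting directions, however, he referred to Diaconis and Freedman, whose theorem concerns only marginals. It does not carry over. Most projections of the uniform distribution on a high-dimensional cube are nearly normal, but every slice is uniform on a polytope. We are left with a question, which also underlies the section pursuit of Laa et al.(2020): for which densities is the typical slice normal?

The available results answer neighboring questions. Hall and Li(1993) and Leeb(2013) condition on a few projections, whereas a slice conditions on all but a few. Fresen(2011) finds normal slices for special classes of functions, mainly in their tails. The closest work concerns the ratio $f(X+z)/f(X)$ for a single random displacement $z$. Its logarithm is asymptotically normal for smooth product densities (Roberts, Gelman and Gilks, 1997), and more generally under conditions on the derivatives of $\log f$ (Sherlock, 2013; Yang, Roberts and Rosenthal, 2020). Dong, Su and Zhang(2021) take such an expansion as a hypothesis and verify it for densities proportional to $\exp(-\|x\|_p^\alpha)$. A limit law for one displacement does not determine a slice, which might have narrow spikes or distant modes.

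This paper will show that the Laplacian decides the matter. Let $X$ have density $f$ on $\mathbb R^d$, and put

$$\sigma^4=\frac{E|X|^4}{d^2},\qquad \epsilon=\frac{\sigma^2}{d}\int|\Delta f|.$$

If these are finite and $d\ge 2k+4$, a random $k$-dimensional slice through $X$ lies within $C_k\sqrt\epsilon$, in mean total variation, of a spherical normal law of variance $d/|\nabla\log f(X)|^2$ (Theorem 1). When $\sigma$ stays bounded, we obtain a criterion that needs no derivatives at all (Theorem 2). Slices are asymptotically normal, with a variance depending only on the point, if normal jitter of order $d^{-1/2}$ per coordinate has a vanishing effect on $f$. The converse holds if those variances stay away from zero.

Since $\int|\Delta f|$ is convex in $f$ and invariant under translation, the bound survives arbitrary mixing and convolution, as long as $\sigma$ is controlled. For bounded $\sigma$ it covers every mixture of spherical normals of a fixed variance, however many modes it has. These results supply the null model against which a slice may be judged. They concern typical directions, and do not settle Terrell's conjecture that the leading eigenvectors pick out the interesting ones.

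## 2. Multivariate Slices

Let $G$ be a $d\times k$ matrix of independent standard normal variates, independent of $X$. Its columns $G_1,\dots,G_k$ span a uniformly distributed subspace.

**Def:** The **slice** through $X$ is the density on $\mathbb R^k$

$$p(v)=\frac{f(X+Gv)}{\int f(X+Gu)\,du}.$$

Let $b=\nabla\log f(X)$ be the score, and put $\delta=1/|b|$ and $\xi=G^Tb/|b|$. The **fitted normal** $q$ is the density of $N(\delta\xi,\delta^2I_k)$.

Notice that $\xi$ is standard normal and independent of $X$. It will be convenient to write

$$R(v)=\frac{f(X+Gv)}{f(X)},\qquad S(v)=\exp\left(b^TGv-\tfrac12|v|^2|b|^2\right).$$

The maximum of $S$ is $h=e^{|\xi|^2/2}$, its integral is $\Lambda=(2\pi)^{k/2}\delta^kh$, and $q=S/\Lambda$. Total variation, TV, is half the $L^1$ distance; we count $\mathrm{TV}(p,q)$ as 1 if $b=0$. The letters $C$ and $c$ denote positive constants depending at most on $k$.

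We will need to apply our estimates to marginals of $f$ as well as to $f$. Until Theorem 1 we therefore work in an unspecified dimension, and let $T=X^TG_1/|G_1|^2$ be the coordinate of $X$ along a random line. We assume:

$(*)$ The density $f$ is a probability law convolved with a spherical normal density; $\int|\Delta f|\le\epsilon\le1$; and $ET^4\le C$.

Fix $a=1/1000$ and define the weight

$$\chi(r)=\frac{r^{1+a}}{(1+r)^{1+2a}},\qquad\text{so that}\qquad \tfrac14\min(r^{1+a},r^{-a})\le\chi(r)\le\min(1,r).$$

Our first step is to see that two densities with small Laplacians have nearly the same score wherever they are comparable.

**Lemma 1:** If $f$ and $g$ are smooth and positive and $f$ is integrable, then

$$\int g\,\chi(f/g)\,|\nabla\log(f/g)|^2\le\frac1a\int|\Delta f|+\frac1a\int\min(1,f/g)\,|\Delta g|.$$

**Proof:** Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(r)=\int_r^\infty\chi(s)s^{-2}ds$. Then $0\le\Phi'\le1/a$, and

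$$0\le\Phi(r)-r\Phi'(r)=\int_0^r\frac{\chi(s)}s\,ds\le\frac{\min(1,r)}a.$$

With $r=f/g$, the chain rule gives

$$\Delta\big(g\Phi(r)\big)=\Phi'(r)\Delta f+\big(\Phi(r)-r\Phi'(r)\big)\Delta g-g\chi(r)|\nabla\log r|^2.$$

Integrate against $\zeta(x/M)$, where $0\le\zeta\le1$ is smooth, compactly supported, and equal to one near the origin. Since $0\le g\Phi(r)\le f/a$, the left side is $O(M^{-2})$. Let $M\to\infty$ and use Fatou's lemma. **Q.E.D.**

Applying this to a translate of $f$ and $f$ itself, we get for every vector $z$

$$E\left[\chi\!\left(\frac{f(X+z)}{f(X)}\right)|\nabla\log f(X+z)-b|^2\right]\le\frac{2\epsilon}a.\tag{1}$$

A density with nearly constant score is nearly exponential. To make this precise, let $B_t$ be a standard Brownian motion independent of $X$. For $t\ge t_0\ge0$ put

$$R_t=\frac{f(X+B_t)}{f(X)},\qquad S_{t_0,t}=R_{t_0}\exp\left(b^T(B_t-B_{t_0})-\tfrac12(t-t_0)|b|^2\right).$$

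Note that $ER_t=1$. We measure the discrepancy between two positive numbers by

$$V(r,s)=\chi(r+s)\left(\frac{r-s}{r+s}\right)^2.$$

**Lemma 2:** For all $t_0,t\ge0$ and $\ell>0$,

$$E\big[V(R_{t_0+t},S_{t_0,t_0+t});\ \delta\ge\ell\big]\le C\epsilon t\,e^{2at/\ell^2}.$$

**Proof:** Write $\nabla\log f(X+B_t)=b+\eta$. By Itô's formula the drift of $V$, evaluated at $r=R_t$ and $s=S_{t_0,t}$, is

$$\frac{V_r}2\frac{\Delta f(X+B_t)}{f(X)}+\frac{|b|^2}2(r^2V_{rr}+2rsV_{rs}+s^2V_{ss})+b^T\eta\;r(rV_{rr}+sV_{rs})+\frac{|\eta|^2}2r^2V_{rr}.$$

Let $y=r+s$ and $u=(r-s)/y$, so that $V=\chi(y)u^2$. The function $\kappa=y\chi'/\chi$ decreases from $1+a$ to $-a$. Hence $y^2\chi''/\chi=\kappa^2-\kappa+y\kappa'$ is bounded, and is at most $a(1+a)$. It follows that

$$r^2V_{rr}+2rsV_{rs}+s^2V_{ss}=y^2\chi''(y)u^2\le a(1+a)V.$$

Since $|u_r|\le2/y$ and $|u_{rr}|\le4/y^2$, we also have $|V_r|\le C$, $|V_{rr}|\le C\chi(y)/y^2$, and

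$$|rV_{rr}+sV_{rs}|=\big|\partial_r[(y\chi'-\chi)u^2]\big|\le C\chi(y)|u|/y.$$

Now $\chi(y)/y^2$ is decreasing, so $r^2\chi(y)/y^2\le\chi(r)$. Thus the third term of the drift is at most $C|b||\eta|\sqrt{V\chi(r)}\le a|b|^2V+C\chi(r)|\eta|^2$. The whole drift is at most

$$2a|b|^2V+C\chi(R_t)|\eta|^2+C\frac{|\Delta f(X+B_t)|}{f(X)}.$$

By (1) and $(*)$, the last two terms have expectation at most $C\epsilon$ at every time. The process $V$ starts at zero and lies in $[0,1]$, so the local martingale part may be removed by stopping. Since $|b|\le1/\ell$ on the event considered, Gronwall's inequality gives the result. **Q.E.D.**

Since $Gv$ has the law of $B_{|v|^2}$, we have in particular

$$E\big[V(R(v),S(v));\ \delta\ge\ell\big]\le C\epsilon|v|^2e^{2a|v|^2/\ell^2}.\tag{2}$$

The fitted normal may be arbitrarily narrow, but it is seldom very wide.

**Lemma 3:** $\Pr(\delta\ge\ell)\le C\ell^{-4}$ for $0<\ell\le\epsilon^{-1/6}$.

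**Proof:** Take $k=1$ and $v=\ell$. Consider the event that $\delta\ge\ell$, $|b^TG|\le3|b|$ and $T\ge0$. By the symmetry of $G$ its probability is at least $0.49\Pr(\delta\ge\ell)$. On this event $e^{-4}\le S\le e^3$, so either $R\ge e^{-4}/2$ or $V(R,S)\ge c$. A change of variables gives $E[R(\ell);\,T\ge0]=\Pr(T\ge\ell)\le C\ell^{-4}$. With (2), we get $\Pr(\delta\ge\ell)\le C(\ell^{-4}+\epsilon\ell^2)$, and $\epsilon\ell^2\le\ell^{-4}$. **Q.E.D.**

Put $L_0=\epsilon^{-1/8}$, so that $\Pr(\delta\ge L_0)\le C\sqrt\epsilon$. Divide the remaining event into the classes $A_\ell=\{\ell\le\delta<2\ell\}$, for $\ell=L_0/2,L_0/4,\dots$. By Lemma 3,

$$\sum_\ell\ell\sqrt{\Pr(A_\ell)}\le C.\tag{3}$$

The next lemma treats separately the places where the slice does not much exceed its fitted shape and the places where it does. The second bound is uniform in $v$, and it improves as the fitted normal narrows. This is what will exclude distant modes.

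**Lemma 4:**

(i) $\displaystyle E\Big[\Lambda^{-1}\int_{R\le2S}|R-S|\,dv;\ \delta<L_0\Big]\le C\sqrt\epsilon$.

(ii) For each class $A_\ell$ and every $v$, $\ E\big[\min(1,R(v));\ R(v)>2S(v),\ A_\ell\big]\le C(\epsilon\ell^2)^{9/10}$.

**Proof:** (i) Where $R\le2S$ we have $S\le R+S\le3S$. Since $S\le h$ and $h\ge1$,

$$|R-S|^2\le CV\,(S^{1-a}+S^{2+a})\le Ch^2V\sqrt S.$$

On $A_\ell$ we have $\Lambda\ge h\ell^k$ and $E[\sqrt{S(v)}\mid X]=e^{-|v|^2/8\delta^2}\le e^{-|v|^2/32\ell^2}$. By the Cauchy-Schwarz inequality and (2), the class $A_\ell$ contributes at most

$$C\ell^{-k}\sqrt{\epsilon\Pr(A_\ell)}\int|v|\exp\Big(\big(a-\tfrac1{64}\big)\frac{|v|^2}{\ell^2}\Big)dv\le C\ell\sqrt{\epsilon\Pr(A_\ell)}.$$

Now sum, using (3).

(ii) Let $M=(\epsilon\ell^2)^{-9/10}>1$ and $t_*=32\ell^2\log M$. Put $t=|v|^2$, $t_0=\max(0,t-t_*)$, and $S'=S_{t_0,t}$. If $R_t>2S'$ and $1/M\le R_t\le M$, then $\min(1,R_t)\le CM^aV(R_t,S')$. In all cases, therefore,

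$$\min(1,R_t)\,1\{R_t>2S'\}\le CM^aV(R_t,S')+\frac{1+R_t}M.$$

By Lemma 2 the expectation on $A_\ell$ is at most $C\epsilon\ell^2M^{65a}\log M+2/M$. This is at most $C/M$, because $\epsilon\ell^2=M^{-10/9}$ and $65a<1/9$.

If $t_0=0$ we are done. If $t_0>0$, we must add the part where $R_t\le2S'$. There $\min(1,R_t)\le\sqrt{2S'}$, and

$$E[\sqrt{S'};A_\ell]\le e^{-t_*/32\ell^2}\,E\sqrt{R_{t_0}}\le1/M.$$

**Q.E.D.**

## 3. The Normal Approximation

Lemma 4(ii) truncates $R$, so it cannot see a tall, thin spike. But a spike with appreciable mass contains observations, and from their point of view the rest of the slice is unexplained. The following lemma makes this argument exact.

**Lemma 5:** Let $\mu\ge0$ be a function on the line with $\int\mu\le1$. For each $x$ in a set $D$, let $Q_x$ be a positive multiple of a normal density, depending measurably on $x$, with integral $c_x$ and maximum $h_x\ge\mu(x)$. Put

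$$\omega(x)=\|\min(\mu,2h_x)-Q_x\|_1/c_x$$

on $D$, and $\omega=1$ elsewhere. Then

$$\int_D\mu(x)\min\big(1,\|\mu-Q_x\|_1\big)\,dx\le C\bar\omega,\qquad\text{where }\bar\omega=\int\mu\min(1,\omega).$$

**Proof:** Call $x$ good if $\omega(x)\le1/25$. The other points have $\mu$-mass at most $25\bar\omega$. For good $x$ we have $c_x\le2$, and

$$\|\mu-Q_x\|_1\le2\omega(x)+\int_{\mu>2h_x}\mu.$$

It is therefore enough to bound the $\mu\times\mu$-mass of the good pairs $(x,x')$ with $\mu(x')>2h_x$. For such a pair $h_{x'}>2h_x$. Let $W=\|\min(Q_{x'},2h_x)-Q_x\|_1$; we bound this in two ways.

Let $m$ be the length of the interval where $Q_{x'}>3h_x/2$. Then $W\ge mh_x/2$. Because $h_{x'}>2h_x$, the interval where $Q_{x'}>h_x/4$ has length at most $m\sqrt{\log8/\log(4/3)}<3m$. The interval where $Q_x>h_x/2$ has length at least $0.9c_x/h_x$. Hence

$$W\ge\frac{h_x}4\left(\frac{0.9c_x}{h_x}-3m\right)\ge0.225c_x-1.5W,$$

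so that $W\ge0.09c_x$. On the other hand, truncation at $2h_x$ is a contraction in $L^1$, so

$$W\le\omega(x')c_{x'}+\omega(x)c_x\le2\omega(x')+0.04c_x.$$

We conclude that $c_x\le40\,\omega(x')$.

Finally, the good points with $c_x\le\alpha$ have mass at most $2\alpha$. For each such point belongs to its own set $\{\mu\le2h_x\}$, whose mass is at most $\int\min(\mu,2h_x)\le2\alpha$; and these sets are nested. Taking $\alpha=40\,\omega(x')$ and integrating over $x'$ bounds the mass of the pairs by $80\bar\omega$. **Q.E.D.**

For random numbers or vectors, write $U\approx U'$ if

$$E\min\big(1,|U-U'|/|U'|\big)\le C\sqrt\epsilon,$$

where the minimum is taken to be 1 if $U'=0$. With a change of constant, this relation is symmetric and transitive, and is preserved by products of numbers. We can now show that integration along a random line obeys Laplace's formula and hardly changes the score.

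**Prop:** Assume $(*)$, let $k=1$, and put $g(x)=\int f(x+vG)\,dv$. Then

$$g(X)\approx f(X)\Lambda\qquad\text{and}\qquad\nabla\log g(X)\approx b.$$

**Proof:** Condition on $G$ and on the line through $X$ in that direction. The conditional density $\pi$ of $T$ satisfies $\pi(T+v)=p(v)=p_0R(v)$, where $p_0=f(X)/g(X)$. Let $L=\epsilon^{-1/6}$. Apply Lemma 5 to the restriction $\mu$ of $\pi$ to $[-L,L]$. Take for $D$ the points of this interval at which $\delta<L_0$, and let $Q_T(T+v)=p_0S(v)$.

Where $R>2S$ we have $0\le\min(R,2h)-S\le2h\min(1,R)$. So on $D$

$$\omega(T)\le\frac1\Lambda\int_{R\le2S}|R-S|\,dv+\frac{2h}\Lambda\int_{|v|\le2L,\ R>2S}\min(1,R)\,dv+\int_{|T+v|>L}q(v)\,dv.$$

We take expectations on $\{\delta<L_0\}$. The first term gives at most $C\sqrt\epsilon$, by Lemma 4(i). By Lemma 4(ii), the second gives at most

$$C\sum_\ell\frac L\ell(\epsilon\ell^2)^{9/10}\le CL\,\epsilon^{9/10}L_0^{4/5}\le C\sqrt\epsilon.$$

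If $\xi'$ is an independent standard normal variate, the third gives

$$\Pr\big(|T+\delta(\xi+\xi')|>L,\ \delta<L_0\big)\le CL^{-4}+C(L_0/L)^{12}\le C\sqrt\epsilon.$$

The probabilities that $|T|>L$ and that $\delta\ge L_0$ are also at most $C\sqrt\epsilon$. Lemma 5 therefore shows that $E\min(1,\|\pi-Q_T\|_1)\le C\sqrt\epsilon$. Since $\pi$ has integral 1 and $Q_T$ has integral $p_0\Lambda$, the first assertion follows.

For the second, let $\bar b=\nabla\log g(X)$ and apply Lemma 1 to $f$ and $g$. We have $|\Delta g(x)|\le\int|\Delta f(x+vG)|\,dv$, and $g$ is constant along $G$. Fubini's theorem gives $\int(f/g)|\Delta g|\le\int|\Delta f|$, and so

$$E\left[\frac{\chi(p_0)}{p_0}|b-\bar b|^2\right]\le\frac{2\epsilon}a.$$

Let $F$ be the event that $\delta<L_0$ and $|p_0\Lambda-1|\le1/2$. Its complement has probability at most $C\sqrt\epsilon$. On $F$,

$$p_0/\chi(p_0)\le C(p_0^{-a}+p_0^{1+a})\le C\big((\delta h)^a+\delta^{-1-a}\big).$$

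By the Cauchy-Schwarz inequality,

$$\big(E[\delta|b-\bar b|;F]\big)^2\le C\epsilon\,E\big[\delta^{2+a}h^a+\delta^{1-a};\ \delta<L_0\big].$$

The last expectation is bounded, by Lemma 3 and the independence of $h$ and $X$. **Q.E.D.**

We now drop assumption $(*)$ and conclude

**Theorem 1:** Let $d\ge2k+4$, and let $X$ have a density $f$ on $\mathbb R^d$ with $\sigma^4=E|X|^4/d^2<\infty$. Suppose that the distributional Laplacian of $f$ is a finite signed measure, of total variation $\int|\Delta f|$. Then $f$ has an integrable weak gradient, and

$$E\,\mathrm{TV}(p,q)\le C_k\sqrt\epsilon,\qquad\epsilon=\frac{\sigma^2}d\int|\Delta f|.$$

**Proof:** We may assume $\epsilon\le1$. Both sides are invariant under rescaling, so let $E|X|^4=d^4$; then $\int|\Delta f|=\epsilon$.

Suppose first that $f$ is a convolution with a spherical normal density. Consider its marginal on any subspace of dimension $n\ge d-k+1$. This is again such a convolution, and the $L^1$ norm of its Laplacian is at most $\epsilon$. Also

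$$ET^4\le\frac{3d^4}{n(n+2)(n-2)(n-4)}\le C.$$

Thus every such marginal satisfies $(*)$.

Put $g_0=f$, $g_j(x)=\int g_{j-1}(x+vG_j)\,dv$, and $b_j=\nabla\log g_j(X)$. Given $G_1,\dots,G_{j-1}$, the function $g_{j-1}$ is a multiple of the marginal density on their orthogonal complement. The projection of $G_j$ onto that complement is standard normal. The Prop therefore gives

$$g_j(X)\approx g_{j-1}(X)\,\lambda(b_{j-1},G_j),\qquad b_j\approx b_{j-1},$$

where

$$\lambda(\beta,z)=\frac{\sqrt{2\pi}}{|\beta|}\exp\frac{(\beta^Tz)^2}{2|\beta|^2}.$$

In particular $b_{j-1}\approx b$. The vector $G_j$ is independent of $(b,b_{j-1})$. When $|b_{j-1}-b|\le|b|/2$, the conditional mean of $|\log\lambda(b_{j-1},G_j)-\log\lambda(b,G_j)|$ is at most $C|b_{j-1}-b|/|b|$. Multiplying over $j$, we obtain

$$g_k(X)\approx f(X)\prod_j\lambda(b,G_j)=f(X)\Lambda.$$

That is, $p(0)\Lambda\approx1$. Since $p=p(0)R$ and $q=S/\Lambda$,

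$$\mathrm{TV}(p,q)=\int(q-p)_+\le\big(1-p(0)\Lambda\big)_++\Lambda^{-1}\int(S-R)_+.$$

Lemmas 3 and 4(i) complete the proof in this case.

For general $f$, let $H_t$ denote convolution with $N(0,tI)$. Then $\partial_t\nabla H_tf=\frac12\nabla H_t\Delta f$ has $L^1$ norm $O(t^{-1/2})$. Hence $f$ has an integrable gradient, and $H_tf$ and its gradient converge in $L^1$ to $f$ and its gradient as $t\to0$. The fourth moments converge, and $\int|\Delta H_tf|\le\int|\Delta f|$. For any two densities $f,\tilde f$, with slices $p,\tilde p$, the triangle inequality on each plane gives

$$E\,\mathrm{TV}(p,\tilde p)\le\int|f-\tilde f|.\tag{4}$$

So the slices converge in probability, and so do the fitted normals where $b\ne0$. Lemma 3 gives $\Pr(b=0)\le C\sqrt\epsilon$ in the limit. The bound follows on letting $t\to0$. **Q.E.D.**

The columns of $G/\sqrt d$ are orthonormal up to errors of order $d^{-1/2}$. Integrating $\Delta f$ against $\exp(-|x|^2/8d\sigma^2)$ shows that $\epsilon\ge1/8d$, so these errors are absorbed in the bound. In orthonormal coordinates, then, the slice is within $C_k\sqrt\epsilon$ on average of a spherical normal law with precision $|b|^2/d$.

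The mean of this precision is $1/d$ times the trace of the Fisher information matrix $\int\nabla f\,\nabla f^T/f$, a weighted form of Terrell's matrix. In the theory of projections, concentration of $|X|^2/d$ makes the limiting variance constant. For slices that role is played by concentration of $|\nabla\log f(X)|^2/d$.

## 4. Stability under Jitter

Slices depend continuously on the density in $L^1$, by (4), whereas derivatives do not. An exact criterion should therefore be free of derivatives.

**Def:** A sequence of densities $f_d$ on $\mathbb R^d$ is **jitter stable** if $\int|H_{s/d}f_d-f_d|\to0$ for every $s>0$.

**Theorem 2:** Let $X$ have density $f_d$, with $E|X|^4=O(d^2)$, and express slices in orthonormal coordinates.

(i) If the sequence is jitter stable, there are positive functions $w_d$ with the following property. For each fixed $k$, the total variation distance from the slice through $X$ to some normal law with covariance $w_d(X)^2I_k$ tends to zero in probability.

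(ii) Conversely, suppose that this property holds for $k=1$, and that $1/w_d(X)$ is bounded in probability. Then the sequence is jitter stable.

**Proof:** We suppress the index $d$.

(i) Let $\tilde f=\tau^{-1}\int_0^\tau H_{s/d}f\,ds$. By dominated convergence, $\int|\tilde f-f|\to0$ for each fixed $\tau$. It therefore does so for some sequence $\tau\to\infty$ with $\tau\le d$. The heat equation gives

$$\Delta\tilde f=\frac{2d}\tau(H_{\tau/d}f-f),$$

so $\tilde f$ has $\epsilon=O(1/\tau)$. Apply Theorem 1 and (4), with $w=\sqrt d/|\nabla\log\tilde f|$ where this is positive and finite, and $w=1$ elsewhere.

(ii) Let $Z=G_1/\sqrt d$, whose length tends to one. Now write $R(v)=f(X+vZ)/f(X)$ and $\beta=1/w(X)$. It is enough to prove the conclusion along a further subsequence of any given subsequence.

For each line choose a normal density $\gamma$, with rational parameters, that comes within $1/d$ of the best normal approximation to the slice. Then $\mathrm{TV}(p,\gamma)\to0$ in probability, and the standard deviation of $\gamma$ is $w(X)(1+o_P(1))$. Given the line, $X$ is drawn from the slice. Up to a vanishing error in total variation, it is therefore drawn from $\gamma$. This has two consequences.

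First, the standardized offset $\xi$ from $X$ to the center of $\gamma$ is asymptotically standard normal and independent of $\beta$. Second, $p/\gamma\to1$ in probability at $X$. The same holds at $X+vZ$ for fixed $v$, since the shift is a bounded number of standard deviations. Thus

$$R(v)=\exp(v\beta\xi-v^2\beta^2/2)+o_P(1).\tag{5}$$

We must show that $\xi$ is normal conditionally on $X$. Let $\psi=\sqrt f$ and $m=\exp(-v^2/8w^2)$. Since $H_t$ is self-adjoint,

$$\int(H_{v^2/d}\psi-m\psi)^2=E\sqrt{R(\sqrt2v)}-2E\big[m(X)\sqrt{R(v)}\big]+E\,m(X)^2.$$

The square roots are uniformly integrable, because $ER(v)\le1$. By (5), each of the three expectations equals $E\,m(X)^2+o(1)$. The left side therefore tends to zero, which implies

$$E\big[\sqrt{R(v)}\mid X\big]-e^{-v^2\beta^2/8}\to0\quad\text{in probability.}\tag{6}$$

Pass to a subsequence along which $\beta$ and the conditional law of $\xi$ given $X$ converge jointly in distribution, to $\beta_0$ and a random probability law $\nu$. By (5), (6) and uniform integrability, almost surely

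$$\int\exp(v\beta_0y/2-v^2\beta_0^2/4)\,\nu(dy)=e^{-v^2\beta_0^2/8}$$

for all rational $v$. So $\nu$ is standard normal when $\beta_0>0$. Whether or not $\beta_0>0$, we get $\int\exp(v\beta_0y-v^2\beta_0^2/2)\,\nu(dy)=1$.

Truncate $R(v)$ at a constant $K$, use (5), and then let $K\to\infty$. This gives

$$E\big(1-E[R(v)\mid X]\big)_+\to0.$$

The left side is $\int(f-H_{v^2/d}f)_+=\frac12\int|f-H_{v^2/d}f|$. **Q.E.D.**

## 5. Some Examples

Let $Y$ be any random vector with $E|Y|^4\le d^2$. It may be discrete; for instance, it may be drawn at random from a data set. Let $N$ be an independent standard normal vector, and let $0<\tau\le1$.

If $X=Y+\tau N$, then $\int|\Delta f|\le E\big||N|^2-d\big|/\tau^2\le\sqrt{2d}/\tau^2$. Theorem 1 gives

$$E\,\mathrm{TV}(p,q)\le C_k\,\tau^{-1}d^{-1/4}.$$

This applies to normal mixtures and to normal kernel estimates, whatever the number and arrangement of their centers.

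Much less noise will do if its scale is randomized. Let $X=Y+\tau\sqrt U\,N$, with $U$ independent and uniform on $(0,1)$. The heat equation gives $\int|\Delta f|\le4/\tau^2$, so

$$E\,\mathrm{TV}(p,q)\le\frac{C_k}{\tau\sqrt d}.\tag{7}$$

Take $d^{-1/2}\ll\tau\ll1$. The noise then moves each one-dimensional projection by at most $\tau$ in root mean square, so clusters visible in a projection remain visible. Yet it makes almost all slices nearly normal, for every such $Y$. Nonnormality of the typical slice, as for the cube, is thus always fragile in high dimensions.

For an example without noise, let $f=e^{-\varphi}$ with $E|X|^4\le d^2$. Suppose $\varphi$ is twice continuously differentiable and the eigenvalues of its Hessian lie in $[-K,K]$; it need not be convex. Integration by parts gives $E|\nabla\varphi|^2=E\Delta\varphi\le Kd$, and

$$E(\Delta f/f)^2=E\,\mathrm{tr}\big[(\nabla^2\varphi)^2\big]+E\big[\nabla\varphi^T(\nabla^2\varphi)\nabla\varphi\big]\le2K^2d.$$

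Hence $E\,\mathrm{TV}(p,q)\le C_k\sqrt K\,d^{-1/4}$.

Our last example shows that the square root in Theorem 1 is best possible for $k=2$, even if we may choose the spherical normal law freely. Let $m$ be large, $d\ge2m$, and $\theta=m/d$. Let $\Pi$ project onto the first $m$ coordinates. Draw $t$ uniformly from $[\theta,2\theta]$, and then draw $X$ from the centered normal law with covariance $t\Pi+(1+t)(I-\Pi)$. As in (7), $\int|\Delta f|\le4/\theta$, so $\epsilon\le C/m$.

Let $O$ be an orthonormal frame for the random plane, and let $X'$ be the component of $X$ orthogonal to it. Given $O$, $X'$ and $t$, the vector $O^TX$ is normal. Its precision matrix, and the product of that matrix with its mean, are respectively

$$\frac1{1+t}I_2+\frac{O^T\Pi O}{t(1+t)}\qquad\text{and}\qquad-\frac{O^T\Pi X'}{t(1+t)}.$$

The eigenvalues of $O^T\Pi O$ are those of $(W_1+W_2)^{-1}W_1$, for independent $2\times2$ Wishart matrices with $m$ and $d-m$ degrees of freedom. By the central limit theorem they are close to $\theta$, and differ by at least $c\theta/\sqrt m$, with probability at least $3/4$. Also $O^T\Pi X'=O^T\Pi X-(O^T\Pi O)O^TX$ is $O_P(\theta)$.

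So with probability at least $1/2$, two things hold. The normal laws above form a nondegenerate family whose parameters have two bounded derivatives in $t/\theta$. And each of them has principal variances in a ratio of at least $1+c/\sqrt m$, so each is at distance at least $c/\sqrt m$ from every spherical normal law.

The slice is the mixture of this family over the conditional law of $t$. By Taylor's theorem it is within $C\,\mathrm{Var}(t/\theta\mid O,X')$ of the member at the conditional mean of $t$. Since $X'$ reveals at least $m-2$ independent $N(0,t)$ coordinates, this conditional variance has expectation at most $8/(m-2)$. The mean distance from the slice to the nearest spherical normal law is therefore at least

$$\frac c{\sqrt m}-\frac Cm,$$

which for large $m$ is at least a constant multiple of $\sqrt\epsilon$. Holding $m$ fixed while $d$ grows shows also that noise of order $d^{-1/2}$ is not enough in (7).

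I do not know whether the rate $d^{-1/4}$ is best for normal mixtures, or how the constant $C_k$ must grow with $k$.

## 6. Acknowledgments

The question comes from the distinction between marginal and conditional information in Terrell(1985). Lemma 1 is an integrated form of the convexity inequality of Kato(1972). Its use to compare the score of a density with that of a marginal follows the superadditivity of Fisher information (Carlen, 1991). The principle that a nearly harmonic positive function should be built from exponentials goes back to Choquet and Deny(1960).
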